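\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,prapplied]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{{\bm{\omega}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Sharp Fourier spectrum of quantum neural networks with amplitude embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variance of the Fourier coefficients is a standard measure of the expressivity of a Variational Quantum Circuit (VQC). For amplitude embedding of $d=2^n$ non-negative features, Kang, Sevior and Usman reduced this variance to a sum of squared $d$-dimensional oscillatory integrals, bounded it from above by a power law, and reported numerical evidence of exponential decay. Here we evaluate that sum. For an integer frequency with $s$ non-zero components, we give a closed formula that is accurate to a factor $e^{\cO(s^2/d)}$, uniformly in the size of the components. The upper bound holds at every non-zero frequency. The matching lower bound holds at each frequency with $s$ up to a constant fraction of $d$, and for all $s$ after averaging over the signs of the components. For a Pauli observable, the variance is of order $4^{-n}$ when $s=1$ and $2^{-(2s-1)n}$ for fixed $s\ge2$, whereas the previous bound grows as $2^n$. The decay in frequency is not exponential: the total variance on the shell $\|\w\|_1=\ell$ is of order $2^{-n}\ell^{-2}$ for all $n$ and $\ell$. We also find the high-frequency limit at fixed $n$, including frequencies with no zero component, which the previous bound excludes. Finally, without any 2-design assumption, the same formula governs the largest coefficient that any circuit, noisy or not, can produce.
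\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In Quantum Machine Learning (QML), Fourier analysis describes which functions a Variational Quantum Circuit (VQC) can represent and which it favours. The theory is well developed for angle embedding. The encoding Hamiltonians fix the available frequencies \cite{Schuld}, and the variance of each coefficient is controlled by the redundancy of its frequency \cite{Mhiri}. Frequency profiles of re-uploading models were studied in Refs.~\cite{Barthe,Paul}. In Ref.~\cite{Sulimov}, the largest coefficient of a single-upload angle-embedded model, over all channels, was expressed through a trace norm.

Less is known for amplitude embedding, which stores $d=2^n$ features in $n$ qubits. Wang \emph{et al.}~\cite{Wang} showed that the average encoded state concentrates, which is a statement about zero frequency. The closest work to ours is by Kang, Sevior and Usman \cite{KSU}. Their main theorem states that, for a 2-design circuit, the variance at frequency $\w\ne0$ is proportional to a quantity $\cI(\w)$ built from $d$-dimensional oscillatory integrals. They bounded $\cI(\w)$ from above by a power law when $\w$ has at least one zero component. Their numerical evaluations for up to three qubits suggested a decay like $\exp(-\|\w\|_1)$, and they left open whether this persists at higher frequencies.

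These results do not determine the size of the variance. There is no lower bound, and the upper bound grows exponentially with $n$ although $\cI(\w)\le1$. The bound also omits the frequencies with no zero component, which at fixed $n$ make up almost all of the lattice.

This paper gives matching upper and lower estimates for $\cI(\w)$, jointly in the frequency and the number of qubits. Section~\ref{sec:prelim} fixes the model and states the results of Ref.~\cite{KSU}. Section~\ref{sec:main} gives the closed formula for the variance. Section~\ref{sec:high} treats high frequencies and settles the question of exponential decay. Section~\ref{sec:noise} removes the 2-design assumption and allows arbitrary noise. The proofs are collected in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Variational quantum circuit models}

Let $n\ge1$ and $d=2^n$. Non-negative amplitude embedding maps a non-zero $\bm x\in[0,2\pi]^d$ to the state
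\begin{equation}
\rho(\bm x)=\frac{\bm x\bm x^T}{\|\bm x\|_2^2}.
\end{equation}
A trainable unitary $W(\bm\theta)$ and a Hermitian observable $O$ define the model
\begin{equation}
f_{\bm\theta}(\bm x)=\tr\bigl(O\,W(\bm\theta)\rho(\bm x)W(\bm\theta)^\dagger\bigr).
\end{equation}
For matrices, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Frobenius, trace and operator norms. The letter $C$ denotes an absolute constant that may change between occurrences. All constants in $\cO(\cdot)$ are absolute, and $A=e^{\cO(h)}B$ means $e^{-Ch}B\le A\le e^{Ch}B$.

\subsection{Fourier analysis of amplitude embedding}

For $\w\in\mathbb Z^d$, the Fourier coefficient of the model is
\begin{equation}\label{eq:coeff}
\begin{aligned}
c_\w(\bm\theta)&=\frac1{(2\pi)^d}\int_{[0,2\pi]^d}f_{\bm\theta}(\bm x)e^{\ii\w\cdot\bm x}\,d\bm x\\
&=\tr\bigl(W(\bm\theta)^\dagger OW(\bm\theta)\,M(\w)\bigr),
\end{aligned}
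\end{equation}
where
\begin{equation}
M(\w)=\int_{[0,1]^d}\rho(\bm u)e^{2\pi\ii\w\cdot\bm u}\,d\bm u .
\end{equation}
The matrix $M(\w)$ is complex symmetric, and it is traceless when $\w\ne0$. We write
\begin{equation}
\cI(\w)=\|M(\w)\|_F^2,\quad S=\{l:\omega_l\ne0\},\quad s=|S|.
\end{equation}
In the notation of Ref.~\cite{KSU}, $\cI(\w)=\mathrm I(\w)/(2\pi)^{2d}$.

Suppose that $W(\bm\theta)$ forms a unitary 2-design and that $\w\ne0$. Theorem~2 of Ref.~\cite{KSU} states that $\EE_{\bm\theta}(c_\w)=0$ and
\begin{equation}\label{eq:KSU}
\Var_{\bm\theta}(c_\w)=\alpha(O)\,\cI(\w),
\end{equation}
where
\begin{equation}
\alpha(O)=\frac{\|O\|_F^2-\tr(O)^2/d}{d^2-1}.
\end{equation}
A non-identity Pauli observable has $\alpha(O)=d/(d^2-1)$. Corollary~2 of Ref.~\cite{KSU} states that, for $s<d$,
\begin{equation}\label{eq:KSUbound}
\cI(\w)\le d^2\Bigl(\frac2\pi\Bigr)^{2s}\Bigl(1+\frac2{d-s}\Bigr)^2\prod_{l\in S}\omega_l^{-2}.
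\end{equation}

We take one step from the proof of that corollary. Define
\begin{equation}
J_p(t,k)=\int_0^1u^pe^{-tu^2}e^{2\pi\ii ku}\,du .
\end{equation}
The identity $\|\bm u\|_2^{-2}=\int_0^\infty e^{-t\|\bm u\|_2^2}dt$ and Fubini's theorem give
\begin{equation}\label{eq:laplace}
M_{ij}(\w)=\int_0^\infty\prod_{l=1}^dJ_{p_l}(t,\omega_l)\,dt,
\end{equation}
where, here and below, $p_l=\delta_{li}+\delta_{lj}$.

\section{Results}\label{sec:results}

\subsection{Analytic variance of the Fourier coefficients}\label{sec:main}

We first define the formula that describes $\cI(\w)$. If $s=1$ and the non-zero component is $k$, let
\begin{equation}\label{eq:L1}
\cL(\w)=\frac{9}{8\pi^2dk^2}.
\end{equation}
If $s\ge2$, let
\begin{equation}\label{eq:L2}
\begin{aligned}
\cL(\w)={}&\bigl[(s-2)!\bigr]^2\Bigl(\frac3d\Bigr)^{2s-2}\prod_{l\in S}\frac1{(2\pi\omega_l)^2}\\
&\times\sum_{\substack{i,j\in S\\ i\ne j}}\ \prod_{l\in S\setminus\{i,j\}}\Bigl(1+\frac1{\pi^2\omega_l^2}\Bigr),
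\end{aligned}
\end{equation}
where the sum runs over ordered pairs. Let $\overline{\cI}(\w)$ be the average of $\cI$ over the $2^s$ frequencies $(\pm\omega_1,\dots,\pm\omega_d)$.

\begin{theorem}[Variance of the Fourier coefficients under amplitude embedding]\label{thm:main}
There are absolute constants $\varepsilon_0,r>0$ such that the following hold for every $d=2^n$ and every non-zero $\w\in\mathbb Z^d$.

(a) If $s\le\varepsilon_0d$, then
\begin{equation}
\cI(\w)=e^{\cO(s^2/d)}\cL(\w).
\end{equation}

(b) For every $1\le s\le d$,
\begin{equation}
\cI(\w)\le e^{Cs^2/d}\cL(\w),\quad \overline{\cI}(\w)=e^{\cO(s^2/d)}\cL(\w).
\end{equation}

(c) If $s\le\varepsilon_0d$, then $F(t)=\prod_{l=1}^dJ_0(t,\omega_l)$ has exactly one complex critical point $t_*$ with $0<|t_*|<r$, and
\begin{equation}
\cI(\w)=\bigl(1+\cO(s/d)\bigr)\,|Z|^2\cL(\w),
\end{equation}
where
\begin{equation}\label{eq:Z}
Z=\Bigl(-\frac{ed}{3s}\Bigr)^s\frac{F(t_*)}{\prod_{l\in S}J_2(0,\omega_l)}.
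\end{equation}
Multiplying by $\alpha(O)$ gives the same statements for the variance of a 2-design model. The proof is in Appendix~\ref{app:main}.
\end{theorem}

None of the error terms depends on the size of the $\omega_l$. Part (a) is therefore asymptotically exact, uniformly in the frequency, whenever $s=o(\sqrt d)$. Part (c) is asymptotically exact whenever $s=o(d)$. Both ranges are exponentially large in the number of qubits.

For a Pauli observable, a frequency with one non-zero component $k$ has
\begin{equation}\label{eq:s1}
\Var_{\bm\theta}(c_\w)=e^{\cO(2^{-n})}\frac{9}{8\pi^2k^2}\,4^{-n}.
\end{equation}
This holds for every $n$, by part (b) and $\cI(-\w)=\cI(\w)$. A frequency with two non-zero components $k,k'$ has
\begin{equation}
\Var_{\bm\theta}(c_\w)=\bigl(1+\cO(2^{-n})\bigr)\frac{9}{8\pi^4k^2k'^2}\,8^{-n}.
\end{equation}
Each further non-zero component costs another factor of order $2^{-n}$. The bound in Eq.~\eqref{eq:KSUbound} thus exceeds the true value by a factor of order $d^3$ at $s=1$, and of order $d^{2s}$ at each fixed $s\ge2$. For $\varepsilon_0d<s<d$, the upper bound in part (b) already follows from Eq.~\eqref{eq:KSUbound}. The new content of part (b) for large $s$ is the lower bound and the case $s=d$.

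The dependence on $d$ can be read from Eq.~\eqref{eq:laplace}. For small $t$, the zero components of $\w$ together contribute about $e^{-dt/3}$. Each non-zero component other than $i$ and $j$ contributes a factor that vanishes at $t=0$. The integral therefore concentrates near $t=3s/d$. To rule out cancellation, we move the contour through the complex saddle point $t_*$. For $s>\varepsilon_0d$ we argue differently: averaging over signs turns the integrand into a product of sine transforms, whose signs can be controlled.

\subsection{Decay at high frequencies}\label{sec:high}

Equation~\eqref{eq:s1} rules out a bound proportional to $\exp(-\|\w\|_1)$ for every $n$. The qualitative reason is that $\rho$ has no continuous periodic extension. The next result gives the actual dependence on $\|\w\|_1$.

\begin{corollary}[Variance on a frequency shell]\label{cor:shell}
For every $d=2^n$ and every integer $\ell\ge1$,
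\begin{equation}\label{eq:shell}
\begin{aligned}
\sum_{\|\w\|_1=\ell}\cI(\w)=e^{\cO(1/d)}\biggl[&\frac9{4\pi^2\ell^2}\\
&+\frac9{4\pi^4}\sum_{k=1}^{\ell-1}\frac1{k^2(\ell-k)^2}\biggr].
\end{aligned}
\end{equation}
In particular, this sum lies between $1/(C\ell^2)$ and $C/\ell^2$. The frequencies with $s\ge3$ contribute $\cO(d^{-1}\ell^{-2})$ to it. The proof is in Appendix~\ref{app:shell}.
\end{corollary}

As a check on the constants, the two terms in Eq.~\eqref{eq:shell} sum over $\ell$ to $3/8$ and $1/16$. The off-diagonal entries of $M(0)$ are asymptotic to $3/(4d)$, so $\cI(0)\to9/16$. These three numbers add up to $1$, as Parseval's identity requires.

At fixed $d$, the shell contains about $2^d\ell^{d-1}/(d-1)!$ frequencies when $\ell$ is large. The variance averaged over the shell therefore decays with the exact order $\ell^{-d-1}$. Such a steep power law is hard to tell from an exponential over a short range of $\ell$, which may account for the numerical observations in Ref.~\cite{KSU}.

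We next fix $n$ and let the components grow. Define
\begin{equation}
\widetilde M(\w)=M(\w)\prod_{l\in S}(-2\pi\ii\omega_l),
\end{equation}
so that $\cI(\w)=\|\widetilde M(\w)\|_F^2\prod_{l\in S}(2\pi\omega_l)^{-2}$. For $\bm\xi\in(\mathbb R\setminus\{0\})^d$, define also
\begin{align}
H_p(t,z)&=-\ii z\int_0^\infty u^pe^{-tu^2+\ii zu}\,du,\label{eq:H}\\
N_{ij}(\bm\xi)&=\int_0^\infty\prod_{l=1}^dH_{p_l}(t,\xi_l)\,dt.\label{eq:N}
\end{align}

\begin{theorem}[High-frequency limit at a fixed number of qubits]\label{thm:high}
Fix $d$ and a non-empty set $S$, and let $\min_{l\in S}|\omega_l|\to\infty$.

(a) If $s<d$, then $\widetilde M(\w)$ converges to the non-zero matrix
\begin{equation}\label{eq:VS}
V^S=\sum_{\bm v\in\{0,1\}^S}(-1)^{\|\bm v\|_1}\int_{[0,1]^{d-s}}\rho(\bm v,\bm u')\,d\bm u',
\end{equation}
where $\bm v$ and $\bm u'$ are the coordinates inside and outside $S$.

(b) If $s=d$, then $\widetilde M(\w)-N(\w)\to V$, where $V_{ii}=-1/d$ and $V_{ij}=1/(d(d-1))$ for $i\ne j$. The matrix $N(\bm\xi)$ depends only on the direction of $\bm\xi$, and $N(\bm\xi)+V\ne0$ for almost every $\bm\xi$. If all $\xi_l$ have the same sign, then
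\begin{equation}\label{eq:samesign}
\frac1{d(d-1)}\le\|N(\bm\xi)+V\|_F^2\le4 .
\end{equation}

(c) There is an absolute constant $q>1$ such that $\bm\xi=(1,-1,\dots,1,-1)$ satisfies $\|N(\bm\xi)+V\|_F\ge q^d/C$.

The proof is in Appendix~\ref{app:high}.
\end{theorem}

Alternating sums over vertices, as in Eq.~\eqref{eq:VS}, are familiar from Fourier expansions of smooth functions on a cube \cite{IN,Adcock}. The term $N$ appears because $\rho$ is singular at the origin.

By parts (b) and (c), the variances at $(k,k,\dots,k)$ and $(k,-k,\dots,k,-k)$ differ by a factor exponential in $d$ when $k$ is large. Hence, at $s=d$, no formula that depends only on the magnitudes $|\omega_l|$ can approximate $\cI(\w)$ to within a factor $e^{o(s^2/d)}$.

\subsection{Arbitrary circuits and noise}\label{sec:noise}

Now replace the unitary by any quantum channel $\Lambda$ that does not depend on $\bm x$, so that $f(\bm x)=\tr[O\Lambda(\rho(\bm x))]$. This allows ancillas, trained parameters, and correlated or non-unital noise after the embedding.

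For a random channel $\Lambda_{\bm\theta}$, let $T(\bm\theta)$ be the traceless part of the entrywise real part of $\Lambda_{\bm\theta}^\dagger(O)$. It is a random vector in the space of real symmetric traceless matrices with the Frobenius inner product. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of its covariance on that space.

\begin{theorem}[Fourier coefficients without the 2-design assumption]\label{thm:noise}
Let $\w\in\mathbb Z^d$ be non-zero.

(a) For every channel and every observable with $\|O\|_\infty\le1$,
\begin{equation}
|c_\w|^2\le C\Bigl(1+\frac{s^2}d\Bigr)\cI(\w).
\end{equation}
For every non-identity Pauli observable, some unitary circuit attains $|c_\w|^2\ge\cI(\w)/2$.

(b) For every ensemble of channels,
\begin{equation}
\lambda_{\min}\,\cI(\w)\le\Var_{\bm\theta}(c_\w)\le\lambda_{\max}\,\cI(\w).
\end{equation}
If $\Lambda_{\bm\theta}$ is a 2-design unitary followed by an independent random channel $\Phi$, then
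\begin{equation}\label{eq:noisy}
\Var_{\bm\theta}(c_\w)=\EE\bigl[\alpha(\Phi^\dagger(O))\bigr]\,\cI(\w).
\end{equation}
The proof is in Appendix~\ref{app:noise}.
\end{theorem}

Since $1+s^2/d\le e^{s^2/d}$, parts (a) and (b) of Theorem~\ref{thm:main} also describe the largest attainable $|c_\w|^2$, up to absolute constants. At a fixed frequency, the largest modulus that any circuit can reach is of order $2^{-n/2}$ for $s=1$ and $2^{-(s-1)n/2}$ for $s\ge2$.

The reduction of such a maximum to a trace norm was used for angle embedding in Ref.~\cite{Sulimov}. The additional step here is to compare the trace and Frobenius norms of $M(\w)$ without the general loss of $\sqrt d$.

Part (b) is a short consequence of linearity and Eq.~\eqref{eq:KSU}; Ref.~\cite{Schumann} has related second-moment calculations for noisy circuits. It shows that the frequency dependence in Theorem~\ref{thm:main} holds for every ensemble with $\lambda_{\min}>0$. The noisy formula of Ref.~\cite{KSU} assumes unitary Kraus operators and uncorrelated error trajectories. Part (b) needs neither assumption, but it does not evaluate the prefactor for noise acting after every gate.

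\section{Discussion}\label{sec:discussion}

We have evaluated the quantity that controls the Fourier coefficients of amplitude-embedded VQCs. The size of a component of $\w$ and the number of non-zero components play different roles. Enlarging a component costs only an inverse square in the variance. Adding a non-zero component, at fixed $s$, costs a factor exponential in the number of qubits. All but a fraction $\cO(2^{-n})$ of the total variance lies at frequencies involving at most two features. The suppression of coefficients involving many features comes from the embedding, so it cannot be removed by training or by a change of ansatz.

Some questions remain open. For $s>\varepsilon_0d$, our lower bounds hold after averaging over signs, or in the limits of Theorem~\ref{thm:high}. We have not proved one at each individual frequency in that range, and we have not computed $\varepsilon_0$. Like the theorem that they sharpen, our results concern integer frequencies and the non-negative domain.

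\onecolumngrid
\appendix
\section{Proofs}\label{app}

Throughout, $p\in\{0,1,2\}$, $\kappa=2\pi k$ and $\kappa_l=2\pi\omega_l$. Put $G_p(t,k)=-\ii\kappa J_p(t,k)$ for integers $k\ne0$, put $G_p(t,0)=J_p(t,0)$, and let $g(t)=J_0(t,0)$. Equation~\eqref{eq:laplace} becomes
\begin{equation}\label{eq:Mtilde}
\widetilde M_{ij}(\w)=\int_0^\infty\prod_{l=1}^dG_{p_l}(t,\omega_l)\,dt .
\end{equation}

\subsection{Estimates of the one-dimensional integrals}

\begin{lemma}\label{lem:1d}
There is an absolute constant $\beta>0$ such that, for all $t>0$ and all integers $k\ne0$,
\begin{gather}
|H_p(t,\kappa)|\le\frac{C|\kappa|}{(\kappa^2+t)^{(p+1)/2}},\qquad |G_p(t,k)-H_p(t,\kappa)|\le Ce^{-t},\label{eq:GH}\\
0<G_p(t,0)\le C(1+t)^{-(p+1)/2},\qquad g(t)\le(1+\beta t)^{-1/2}.\label{eq:G0}
\end{gather}
Consequently, for every integer $k$,
\begin{equation}\label{eq:Gint}
|G_p(t,k)|\le C(1+t)^{-p/2},\qquad\int_0^\infty|G_1(t,k)|^2dt\le C,\qquad\int_0^\infty|G_2(t,k)|\,dt\le C .
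\end{equation}
\end{lemma}

\begin{proof}
By complex conjugation we may assume $k>0$. The Gaussian factor allows us to rotate the path in Eq.~\eqref{eq:H} to $u=ve^{\ii\pi/6}$, $v\ge0$. This gives
\begin{equation}
|H_p(t,\kappa)|\le\kappa\int_0^\infty v^pe^{-tv^2/2-\kappa v/2}dv\le C\kappa\min\bigl\{\kappa^{-p-1},t^{-(p+1)/2}\bigr\},
\end{equation}
which is the first bound. The difference $H_p-G_p$ is the same integral over $[1,\infty)$. Rotate that path to $u=1+ve^{\ii\pi/6}$, on which $\operatorname{Re}(u^2)\ge1$. Then
\begin{equation}
|H_p(t,\kappa)-G_p(t,k)|\le\kappa e^{-t}\int_0^\infty(1+v)^pe^{-\kappa v/2}dv\le Ce^{-t}.
\end{equation}

Next, $G_p(t,0)$ is at most $1$ and at most $\int_0^\infty u^pe^{-tu^2}du\le Ct^{-(p+1)/2}$. The function $(g(t)^{-2}-1)/t$ is continuous and positive on $(0,\infty)$, with limits $2/3$ and $4/\pi$ at the two ends. Its infimum $\beta$ is therefore positive, which proves Eq.~\eqref{eq:G0}.

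Equation~\eqref{eq:Gint} follows from these bounds, since $\int_0^\infty\kappa^2(\kappa^2+t)^{-2}dt=1$ and $\int_0^\infty\kappa(\kappa^2+t)^{-3/2}dt=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Steps 1--5 treat $s\le\varepsilon_0d$, and Steps 6 and 7 treat the remaining range. We fix $r$ first and then decrease $\varepsilon_0$ finitely many times. The constants in Steps 1--5 do not depend on $\varepsilon_0$. In those steps $d\ge1/\varepsilon_0$ is large.

\medskip\noindent\textbf{Step 1: Factorization near $t=0$.}
For $k\ne0$ we have $J_0(0,k)=0$ and
\begin{equation}
a_k:=J_1(0,k)=\frac1{\ii\kappa},\qquad b_k:=J_2(0,k)=-\partial_tJ_0(0,k)=\frac1{\ii\kappa}+\frac2{\kappa^2},\qquad |b_k|^2=\frac1{\kappa^2}\Bigl(1+\frac1{\pi^2k^2}\Bigr).
\end{equation}
Define entire functions $h_{p,k}$ with $h_{p,k}(0)=1$ by
\begin{equation}
J_0(t,k)=-b_kt\,h_{0,k}(t),\quad J_1(t,k)=a_kh_{1,k}(t),\quad J_2(t,k)=b_kh_{2,k}(t),\quad J_p(t,0)=\frac{h_{p,0}(t)}{p+1}.
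\end{equation}
One integration by parts gives $|J_p(t,k)|\le C/|\kappa|$ for $k\ne0$ and complex $|t|\le1$. Hence $|h_{p,k}|\le C$ on $|t|=1$ for every integer $k$, and the Schwarz lemma gives $|h_{p,k}(t)-1|\le C|t|$ in the unit disc. By Cauchy's estimates, there is an absolute $r_0\in(0,1)$ such that every $\log h_{p,k}$ is analytic on $|t|\le r_0$, with first and second derivatives bounded by an absolute constant.

Put $\Psi(t)=-\sum_{l=1}^d\log h_{0,\omega_l}(t)$. Since $h_{0,0}'(0)=-1/3$, there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:Psi}
\Psi(0)=0,\qquad\Psi'(0)=\frac d3+\cO(s),\qquad|\Psi''(t)|\le C_1d\quad\text{for }|t|\le r_0 .
\end{equation}

Let $\Gamma=\prod_{l\in S}(-b_{\omega_l})$, and let $v_l=-a_{\omega_l}/b_{\omega_l}$ for $l\in S$, so that $0.9<|v_l|^2<1$. Equation~\eqref{eq:laplace} now reads
\begin{equation}\label{eq:entry}
M_{ij}=\gamma_{ij}\int_0^\infty t^{\nu}\prod_{l=1}^dh_{p_l,\omega_l}(t)\,dt,\qquad
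(\gamma_{ij},\nu)=\begin{cases}
(\Gamma v_iv_j,\ s-2),& i,j\in S,\ i\ne j,\\
(-\Gamma,\ s-1),& i=j\in S,\\
(\Gamma v_i/2,\ s-1),& i\in S,\ j\notin S,\\
(\Gamma/(4-\delta_{ij}),\ s),& i,j\notin S,
\end{cases}
\end{equation}
and the remaining entries follow by symmetry. At most two of the $p_l$ are non-zero. On $|t|\le r_0$, the product in Eq.~\eqref{eq:entry} therefore equals $e^{-\Psi(t)}\eta(t)$ with $|\eta(t)-1|\le C|t|$.

We shall prove that every entry satisfies
\begin{equation}\label{eq:claim}
M_{ij}=\gamma_{ij}\,\nu!\Bigl(\frac3d\Bigr)^{\nu+1}Z\,\bigl(1+\cO(s/d)\bigr),\qquad\text{and that}\qquad|Z|=e^{\cO(s^2/d)}.
\end{equation}

\medskip\noindent\textbf{Step 2: The saddle point.}
Let $Y$ have density $y^\nu e^{-y}/\nu!$ on $(0,\infty)$. It is a sum of $\nu+1$ independent standard exponential variables, and $|\nu+1-s|\le1$. Bernstein's inequality \cite[Theorem~2.8.1]{Vershynin} gives an absolute $\beta_0>0$ with
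\begin{equation}\label{eq:Bernstein}
\Pr(|Y-s|>y)\le C\exp\bigl(-\beta_0\min\{y^2/s,\,y\}\bigr)\qquad(y\ge0).
\end{equation}
Fix $r\le r_0$ with $C_1r\le\min\{1/100,\beta_0/16\}$. By Eq.~\eqref{eq:Psi}, we can take $\varepsilon_0\le r/4$ so small that
\begin{equation}\label{eq:Psiprime}
|\Psi'(t)-d/3|\le d/50\qquad\text{for }|t|\le r .
\end{equation}
On $|t|=r$ we then have $|t\Psi'(t)-s-td/3|\le rd/50+s<rd/3$. By Rouch\'e's theorem, $t\Psi'(t)=s$ has exactly one solution $t_*$ in $|t|<r$. Since $F(t)=\Gamma t^se^{-\Psi(t)}$, it is the only critical point of $F$ in the punctured disc.

From $t_*=s/\Psi'(t_*)$ and Eq.~\eqref{eq:Psiprime} we get $2/d\le|t_*|/s\le4/d$ and $|\arg t_*|\le\arcsin(3/50)$. Equation~\eqref{eq:Psi} then gives $\Psi'(t_*)=d/3+\cO(s)$. Thus
\begin{equation}
t_*=t_0\bigl(1+\cO(s/d)\bigr),\qquad t_0=3s/d .
\end{equation}
Equation~\eqref{eq:Z} says that $Z=(t_*/t_0)^se^{s-\Psi(t_*)}$. By Taylor's theorem,
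\begin{equation}
|s-\Psi(t_*)|=|t_*\Psi'(t_*)-\Psi(t_*)|\le\tfrac12C_1d|t_*|^2=\cO(s^2/d).
\end{equation}
Hence $|Z|=e^{\cO(s^2/d)}$.

The integrand in Eq.~\eqref{eq:entry} is entire. We replace $[0,\infty)$ by the segment from $0$ through $t_*$ to the circle $|t|=r$, followed by the short arc to $r$ and the half-line $[r,\infty)$.

\medskip\noindent\textbf{Step 3: The segment.}
Write $t=t_*y/s$ with $0\le y\le X$, where $X=rs/|t_*|\in[rd/4,rd/2]$. Taylor's theorem at $t_*$ gives
\begin{equation}
\Psi(t_*y/s)=\Psi(t_*)+(y-s)+R(y),\qquad|R(y)|\le\frac{8C_1(y-s)^2}d .
\end{equation}
The integral over the segment therefore equals
\begin{equation}\label{eq:segment}
\nu!\Bigl(\frac3d\Bigr)^{\nu+1}Z\,\Bigl(\frac{t_*}{t_0}\Bigr)^{\nu+1-s}\ \EE\Bigl[\mathbf 1_{Y\le X}\,e^{-R(Y)}\eta(t_*Y/s)\Bigr].
\end{equation}
The power of $t_*/t_0$ is $1+\cO(s/d)$. We show that the expectation is also $1+\cO(s/d)$.

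For $0\le y\le X$, both $s$ and $|y-s|$ are at most $rd/2$. Hence
\begin{equation}
2|R(y)|\le8C_1r\min\Bigl\{\frac{(y-s)^2}s,|y-s|\Bigr\}\le\frac{\beta_0}2\min\Bigl\{\frac{(y-s)^2}s,|y-s|\Bigr\},
\end{equation}
and Eq.~\eqref{eq:Bernstein} gives $\EE[\mathbf 1_{Y\le X}e^{2|R(Y)|}]\le C$. We also have
\begin{equation}
\bigl|e^{-R(y)}\eta(t_*y/s)-1\bigr|\le Ce^{|R(y)|}\,\frac{(y-s)^2+y}d,\qquad\EE\bigl[(Y-s)^4+Y^2\bigr]\le Cs^2 .
\end{equation}
By the Cauchy--Schwarz inequality, the expectation in Eq.~\eqref{eq:segment} equals $\Pr(Y\le X)+\cO(s/d)$. Markov's inequality gives $\Pr(Y>X)\le(s+1)/X=\cO(s/d)$, as required.

\medskip\noindent\textbf{Step 4: The rest of the contour.}
Equation~\eqref{eq:Psiprime} gives $|\Psi(t)-td/3|\le|t|d/50$. Together with the bound on $\arg t_*$, this shows that $\operatorname{Re}\Psi\ge rd/4$ on the arc. The arc thus contributes $\cO(e^{-rd/4})$.

On $[r,\infty)$, the integrand equals $\gamma_{ij}^{-1}\prod_lJ_{p_l}(t,\omega_l)$. Each $l\in S$ contributes a factor of modulus at most $|G_{p_l}(t,\omega_l)|\le C$, because $|a_k|,|b_k|\ge1/|\kappa|$. Each $l\notin S$ contributes a factor in $(0,1]$, and at least $d-s-2$ of these factors equal $g(t)$. Since $g$ is decreasing, the half-line contributes at most $C^sg(r)^{d-s-5}\int_0^\infty g^3dt$. Here $g(r)<1$, and the integral is finite by Eq.~\eqref{eq:G0}.

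The arc and the half-line together therefore contribute at most $e^{Cs-\beta_1d}$, for an absolute $\beta_1>0$. On the other hand, $\nu!\ge(\nu/e)^\nu$ and $\nu\le s\le d/e$ give
\begin{equation}
\nu!\Bigl(\frac3d\Bigr)^{\nu+1}|Z|\ge\frac1d\Bigl(\frac\nu d\Bigr)^\nu e^{-Cs}\ge\frac1d\Bigl(\frac sd\Bigr)^se^{-Cs}.
\end{equation}
The relative error is at most $d\exp[Cs+s\log(d/s)-\beta_1d]$. For small $\varepsilon_0$ this is at most $de^{-\beta_1d/2}=\cO(1/d)$. This proves Eq.~\eqref{eq:claim}.

\medskip\noindent\textbf{Step 5: Summing the entries.}
Let $s=1$. The $2(d-1)$ entries with exactly one index in $S$ contribute
\begin{equation}
2(d-1)\,\frac1{4\kappa^2}\,\frac9{d^2}\,|Z|^2\bigl(1+\cO(1/d)\bigr)=|Z|^2\cL(\w)\bigl(1+\cO(1/d)\bigr)
\end{equation}
to $\cI(\w)$. The other entries contribute $\cO(|Z|^2\kappa^{-2}d^{-2})$ in total.

Let $s\ge2$. Set $v_l=0$ for $l\notin S$, and define
\begin{equation}\label{eq:M0}
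\mu=\Gamma Z\,(s-2)!\,(3/d)^{s-1},\qquad M^0=\mu\bigl(\bm v\bm v^T-\operatorname{diag}(v_1^2,\dots,v_d^2)\bigr).
\end{equation}
Then $\|M^0\|_F^2=|Z|^2\cL(\w)$ and $\|M^0\|_F^2\ge|\mu|^2s^2/3$. By Eq.~\eqref{eq:claim}, the at most $2sd$ entries of $M-M^0$ with an index in $S$ are $\cO(|\mu|s/d)$. The other entries are $\cO(|\mu|s^2/d^2)$. Hence
\begin{equation}\label{eq:M0err}
\|M-M^0\|_F^2=\cO(s/d)\,\|M^0\|_F^2 .
\end{equation}
Where $M^0_{ij}\ne0$, we have $M_{ij}=M^0_{ij}(1+\cO(s/d))$. The sum of $|M_{ij}|^2$ over the other entries is bounded by Eq.~\eqref{eq:M0err}. Thus $\cI(\w)=(1+\cO(s/d))\|M^0\|_F^2$.

This proves part (c). For small $\varepsilon_0$, the factor $1+\cO(s/d)$ is $e^{\cO(s/d)}$, and part (a) follows from $|Z|=e^{\cO(s^2/d)}$. Since $\cL$ does not depend on signs, part (b) also follows when $s\le\varepsilon_0d$.

\medskip\noindent\textbf{Step 6: The upper bound for $s>\varepsilon_0d$.}
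The constant $\varepsilon_0$ is now fixed, and $d\le s^2/(\varepsilon_0^2d)$. For integers $0\le m\le d$ we have $e^{-d}\le m!/d^m\le1$. Equations~\eqref{eq:L1} and \eqref{eq:L2} then give $\cL(\w)=e^{\cO(d)}\prod_{l\in S}\kappa_l^{-2}$. It therefore suffices to prove that $\|\widetilde M\|_F\le e^{Cd}$, and that the sign average of $\|\widetilde M\|_F^2$ is at least $e^{-Cd}$.

In Eq.~\eqref{eq:Mtilde}, bound each factor $G_0$ by $C$. What remains is either one factor $G_2$ or two factors $G_1$. Equation~\eqref{eq:Gint} and the Cauchy--Schwarz inequality give $|\widetilde M_{ij}|\le C^d$. This proves the upper bound, including the case $s=d$.

\medskip\noindent\textbf{Step 7: The lower bound for $s>\varepsilon_0d$.}
We may assume that all $\omega_l\ge0$. For real $t$ we have $G_p(t,-k)=\overline{G_p(t,k)}$. The sign average of $\widetilde M_{ij}$ is therefore
\begin{equation}
m_{ij}=\int_0^\infty\prod_{l=1}^d\operatorname{Re}G_{p_l}(t,\omega_l)\,dt .
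\end{equation}
By Jensen's inequality, it suffices to find one entry with $m_{ij}\ge e^{-Cd}$.

For $k\ge1$ we have $\operatorname{Re}G_p(t,k)=\kappa\int_0^1u^pe^{-tu^2}\sin\kappa u\,du$. Integrating by parts with the primitive $1-\cos\kappa u$, which vanishes at both ends, gives
\begin{align}
A_k(t)&:=\operatorname{Re}G_0(t,k)=t\int_0^1e^{-tu^2}\,2u(1-\cos\kappa u)\,du,\\
B_k(t)&:=-\operatorname{Re}G_1(t,k)=\int_0^1(1-2tu^2)e^{-tu^2}(1-\cos\kappa u)\,du .
\end{align}
The functions $2u(1-\cos\kappa u)$ and $1-\cos\kappa u$ are probability densities on $[0,1]$. Their second moments are $1/2-6/\kappa^2$ and $1/3-2/\kappa^2$, respectively. Jensen's inequality, the bound $1-\cos\kappa u\le2$, and the inequality $(1-2x)e^{-x}\ge1-3x$ for $x\ge0$ now give
\begin{equation}\label{eq:AB}
te^{-t/2}\le A_k(t)\le2,\qquad B_k(t)\ge1-t .
\end{equation}

If $s<d$, choose $j\notin S$. The integrand of $m_{jj}$ is positive, and $G_p(t,0)\ge e^{-t}/(p+1)$. Hence
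\begin{equation}
m_{jj}\ge\frac13\int_0^1e^{-t(d-s)}\bigl(te^{-t/2}\bigr)^sdt\ge\frac{e^{-d}}{3d}.
\end{equation}

If $s=d$, then $m_{ij}=\int_0^\infty B_{\omega_i}B_{\omega_j}\prod_{l\ne i,j}A_{\omega_l}\,dt$ for $i\ne j$. By Eq.~\eqref{eq:AB}, the interval $[0,1]$ contributes at least
\begin{equation}
P_d:=e^{-(d-2)/2}\int_0^1(1-t)^2t^{d-2}dt=\frac{2e^{-(d-2)/2}}{(d-1)d(d+1)} .
\end{equation}
If two components $\omega_i$ and $\omega_j$ are equal, the whole integrand is non-negative, and $m_{ij}\ge P_d$.

Otherwise the components are distinct positive integers. Let $\omega_i$ and $\omega_j$ be the two largest, so that both are at least $d-1$. For $t\ge1$, write $B_k=E_k-D_k$, where
\begin{equation}
E_k(t)=\kappa\int_1^\infty ue^{-tu^2}\sin\kappa u\,du,\qquad D_k(t)=\kappa\int_0^\infty ue^{-tu^2}\sin\kappa u\,du=\frac{\sqrt\pi\,\kappa^2}{4t^{3/2}}e^{-\kappa^2/(4t)} .
\end{equation}
For $t\ge1$, the function $ue^{-tu^2}$ decreases on $u\ge1$. The same integration by parts therefore gives $0\le E_k\le2e^{-t}$. It follows that
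\begin{equation}
B_{\omega_i}B_{\omega_j}\ge-2e^{-t}(D_{\omega_i}+D_{\omega_j}).
\end{equation}
The standard integral $\int_0^\infty t^{-3/2}e^{-t-\kappa^2/(4t)}dt=2\sqrt\pi\,e^{-\kappa}/\kappa$ gives $\int_0^\infty e^{-t}D_k\,dt=\pi^2ke^{-2\pi k}$, which decreases for $k\ge1$. Using $0\le A_k\le2$, we obtain
\begin{equation}
m_{ij}\ge P_d-Q_d,\qquad Q_d:=2^d\pi^2(d-1)e^{-2\pi(d-1)} .
\end{equation}
Finally, $Q_2/P_2=12\pi^2e^{-2\pi}<1/4$, and for every integer $d\ge2$,
\begin{equation}
\frac{Q_{d+1}/P_{d+1}}{Q_d/P_d}=2e^{1/2-2\pi}\frac{d(d+2)}{(d-1)^2}\le16e^{1/2-2\pi}<1 .
\end{equation}
Thus $m_{ij}\ge3P_d/4\ge e^{-Cd}$, which completes part (b).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:shell}}\label{app:shell}

\begin{proof}
The shell is invariant under sign changes, so Theorem~\ref{thm:main}(b) applies to it. The $2d$ frequencies with $s=1$ give the first term of Eq.~\eqref{eq:shell}. For $s=2$, there are $4\binom d2$ choices of positions and signs for each $k=1,\dots,\ell-1$. Each has $\cL=9/(8\pi^4d^2k^2(\ell-k)^2)$, which gives the second term. That term is $\cO(\ell^{-2})$, since $\max\{k,\ell-k\}\ge\ell/2$.

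It remains to show that the sum $\Sigma_3$ over the frequencies in the shell with $s\ge3$ is $\cO(d^{-1}\ell^{-2})$. If $d\le8$, Theorem~\ref{thm:main}(b) gives $\cI(\w)\le C\prod_{l\in S}\omega_l^{-2}$. The largest component has modulus at least $\ell/8$, and the others determine it up to sign. Summing over the others gives $\Sigma_3\le C\ell^{-2}$.

Let $d\ge16$, and let $i,j,l$ be distinct. The product rule and $u_m\le\min\{1,\|\bm u\|_2\}$ give $\|\partial_i\partial_j\partial_l\rho(\bm u)\|_F\le C\|\bm u\|_2^{-4}$ on the unit cube. By Eq.~\eqref{eq:G0},
\begin{equation}\label{eq:third}
\int_{[0,1]^d}\|\partial_i\partial_j\partial_l\rho\|_F^2\,d\bm u\le C\int_0^\infty t^3g(t)^d\,dt\le C\int_0^\infty t^3(1+\beta t)^{-d/2}dt\le\frac C{d^4}.
\end{equation}

Suppose that $i,j,l\in S$, and let $\bm u'$ and $\w'$ denote the other coordinates. For $\bm u'\ne0$, integrate by parts in $u_m$ for each $m\in\{i,j,l\}$. Use the primitive $(e^{\ii\kappa_mu_m}-1)/(\ii\kappa_m)$, which vanishes at both ends and has modulus at most $1/|\omega_m|$. The Cauchy--Schwarz inequality then gives
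\begin{equation}
\cI(\w)\le\frac{w_{ijl}(\w')}{\omega_i^2\omega_j^2\omega_l^2},\qquad
w_{ijl}(\w')=\int_{[0,1]^3}\Bigl\|\int_{[0,1]^{d-3}}\partial_i\partial_j\partial_l\rho\;e^{2\pi\ii\w'\cdot\bm u'}d\bm u'\Bigr\|_F^2du_i\,du_j\,du_l .
\end{equation}
By Parseval's identity and Eq.~\eqref{eq:third}, $\sum_{\w'}w_{ijl}(\w')\le Cd^{-4}$.

For $s\ge3$ we have $s\le\frac32(s-1)(s-2)$. On the shell this gives
\begin{equation}
\ell^2\le s\sum_{i\in S}\omega_i^2\le\frac32\sum_{(i,j,l)}\omega_i^2,
\end{equation}
where the last sum is over ordered triples of distinct elements of $S$. Once $\omega_j$, $\omega_l$ and $\w'$ are given, at most two values of $\omega_i$ put $\w$ on the shell. Summing over all ordered triples of distinct indices, we find
\begin{equation}
\ell^2\Sigma_3\le3\sum_{(i,j,l)}\ \sum_{\omega_j,\omega_l\ne0}\frac1{\omega_j^2\omega_l^2}\sum_{\w'}w_{ijl}(\w')\le Cd^3d^{-4}=\frac Cd .
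\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}

\begin{proof}
For fixed $t$, integration by parts and the Riemann--Lebesgue lemma give
\begin{equation}\label{eq:Glimit}
G_p(t,k)\to\delta_{p0}-e^{-t}\qquad\text{as }|k|\to\infty .
\end{equation}

\medskip\noindent\textbf{Part (a).}
By Lemma~\ref{lem:1d} and $\sum_lp_l=2$, the integrand of Eq.~\eqref{eq:Mtilde} has modulus at most $C^d(1+t)^{-1-(d-s)/2}$. This is integrable for $s<d$. By dominated convergence,
\begin{equation}
\widetilde M_{ij}\to\int_0^\infty\prod_{l\in S}(\delta_{p_l0}-e^{-t})\prod_{l\notin S}J_{p_l}(t,0)\,dt .
\end{equation}
Expanding the first product and integrating over $t$ gives $V^S_{ij}$. For $i=j\notin S$ the integrand is positive, so $V^S\ne0$.

\medskip\noindent\textbf{Part (b).}
Let $\mathcal S=\{z\ne0:-\pi/4<\arg z<5\pi/4\}$. For $z\in\mathcal S$, choose $|\varphi|<\pi/4$ with $\operatorname{Im}(ze^{\ii\varphi})>0$. Rotating the path in Eq.~\eqref{eq:H} by $\varphi$ shows that $(1+t)^{(p+1)/2}|H_p(t,z)|$ is bounded in $t$, locally uniformly in $z$. Equation~\eqref{eq:N} therefore defines a holomorphic function on the connected domain $\mathcal S^d$, which contains $(\mathbb R\setminus\{0\})^d$. For $\lambda>0$ we have $H_p(\lambda^2t,\lambda z)=\lambda^{-p}H_p(t,z)$, and so $N(\lambda\bm\xi)=N(\bm\xi)$. In particular,
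\begin{equation}
\widetilde M_{ij}(\w)-N_{ij}(\w)=\int_0^\infty\Bigl[\prod_lG_{p_l}(t,\omega_l)-\prod_lH_{p_l}(t,\kappa_l)\Bigr]dt .
\end{equation}
By Eq.~\eqref{eq:GH} and telescoping, the integrand has modulus at most $dC^de^{-t}$. The second product tends to zero, because $|H_p(t,\kappa)|\le C|\kappa|^{-p}$. By Eq.~\eqref{eq:Glimit} and dominated convergence, the limits for $i\ne j$ and for $i=j$ are, respectively,
\begin{equation}
\int_0^\infty e^{-2t}(1-e^{-t})^{d-2}dt=\frac1{d(d-1)},\qquad-\int_0^\infty e^{-t}(1-e^{-t})^{d-1}dt=-\frac1d .
\end{equation}

Now let all $\xi_l>0$. The function $\lambda\mapsto N(\lambda\bm\xi)$ is holomorphic on $\mathcal S$ and constant on the positive axis, so it is constant. Hence
\begin{equation}
N(-\bm\xi)=N(\bm\xi)=N(\ii\bm\xi)=\int_{(0,\infty)^d}\rho(\bm u)\prod_l\xi_le^{-\xi_lu_l}\,d\bm u .
\end{equation}
This is a density matrix with positive entries. All off-diagonal entries of $N+V$ thus exceed $1/(d(d-1))$. Moreover, $\|N\|_F\le1$ and $\|V\|_F^2=1/(d-1)\le1$. This proves Eq.~\eqref{eq:samesign}.

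It also shows that the holomorphic function $N_{12}+V_{12}$ is not identically zero on $\mathcal S^d$. Its restriction to any open orthant of $\mathbb R^d$ is then real-analytic and not identically zero. Its real zeros therefore form a set of measure zero.

\medskip\noindent\textbf{Part (c).}
Since $H_p(t,-1)=\overline{H_p(t,1)}$, the alternating direction has
\begin{equation}
N_{12}(\bm\xi)=\int_0^\infty|H_1(t,1)|^2|H_0(t,1)|^{d-2}dt .
\end{equation}
Expanding $e^{-tu^2}$ on the path $u=ve^{\ii\pi/6}$ gives $H_0(t,1)=1+2t+\cO(t^2)$ and $H_1(t,1)=\ii+\cO(t)$. On some fixed interval of small positive $t$, we thus have $|H_0|\ge q>1$ and $|H_1|\ge1/2$. Therefore $N_{12}(\bm\xi)+V_{12}\ge q^d/C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\begin{proof}
Write $M=M(\w)$ and $\widetilde O=\Lambda^\dagger(O)$, so that $c_\w=\tr(\widetilde OM)$. Write also $M=M_R+\ii M_I$. The matrices $M_R$ and $M_I$ are real, symmetric and traceless, and $\|M_R\|_F^2+\|M_I\|_F^2=\cI(\w)$.

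\medskip\noindent\textbf{Upper bound in part (a).}
The map $\Lambda^\dagger$ is positive and unital, so $\|\widetilde O\|_\infty\le1$ and $|c_\w|\le\|M\|_1$.

Let $\Pi$ be the orthogonal projector onto the span of the basis vectors $\bm e_l$, $l\in S$, and the vector $\sum_{l\notin S}\bm e_l$. It is real and has rank at most $s+1$. Its kernel consists of the vectors supported outside $S$ whose entries sum to zero. The matrix $M$ is invariant under permutations of the indices outside $S$, so it acts on this kernel as a scalar $\tau$. Since $M^T=M$, it follows that $M=\Pi M\Pi+\tau(1-\Pi)$. Since $\tr M=0$, the trace norm of the second term equals $|\tr(\Pi M\Pi)|$. Hence
\begin{equation}\label{eq:tracenorm}
\|M\|_1\le2\|\Pi M\Pi\|_1\le2\sqrt{s+1}\,\|M\|_F .
\end{equation}
This proves the bound for $s=1$. It also proves it for $s>\varepsilon_0d$, where $s+1\le2s^2/(\varepsilon_0d)$.

For $2\le s\le\varepsilon_0d$, take $M^0$ from Eq.~\eqref{eq:M0}. It satisfies $\|M^0\|_1\le2s|\mu|\le C\|M^0\|_F$ and $\|M^0\|_F\le C\|M\|_F$. By Eq.~\eqref{eq:M0err},
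\begin{equation}
\|\Pi M\Pi\|_1\le\|M^0\|_1+\sqrt{s+1}\,\|M-M^0\|_F\le C\bigl(1+s/\sqrt d\bigr)\|M\|_F .
\end{equation}
The first inequality in Eq.~\eqref{eq:tracenorm} completes the bound.

\medskip\noindent\textbf{Lower bound in part (a).}
Choose $K\in\{M_R,M_I\}$ with $\|K\|_F^2\ge\cI(\w)/2$, and let its eigenvalues be $\lambda_1\ge\dots\ge\lambda_d$. A non-identity Pauli observable has eigenvalues $\pm1$, each with multiplicity $d/2$. We can therefore choose $W$ so that $\widetilde O=W^\dagger OW$ is $+1$ on the first $d/2$ eigenvectors of $K$ and $-1$ on the rest. Both $\tr(\widetilde OM_R)$ and $\tr(\widetilde OM_I)$ are real, so
\begin{equation}
|c_\w|\ge\tr(\widetilde OK)=\sum_m|\lambda_m-\lambda_{d/2}|\ge\Bigl(\sum_m(\lambda_m-\lambda_{d/2})^2\Bigr)^{1/2}\ge\|K\|_F .
\end{equation}
The last inequality uses $\sum_m\lambda_m=0$.

\medskip\noindent\textbf{Part (b).}
The imaginary part of a Hermitian matrix is antisymmetric, while $M$ is symmetric and traceless. Hence $c_\w=\tr(TM_R)+\ii\tr(TM_I)$. If $\mathcal C$ denotes the covariance of $T(\bm\theta)$, then
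\begin{equation}
\Var_{\bm\theta}(c_\w)=\langle M_R,\mathcal CM_R\rangle+\langle M_I,\mathcal CM_I\rangle,
\end{equation}
which gives the two-sided bound.

For Eq.~\eqref{eq:noisy}, condition on $\Phi$. The model is then a 2-design model with observable $\Phi^\dagger(O)$. Its conditional mean is zero, and its conditional variance is given by Eq.~\eqref{eq:KSU}. Averaging over $\Phi$ proves the claim.
\end{proof}

\twocolumngrid
\end{document}
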